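# Placebo Inference for Ridge Synthetic Controls under a Convex Hull Condition: Validity without Exchangeability and Optimal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control studies usually judge an estimate by comparing it with placebo estimates for the untreated donors. The standard justifications require random assignment or exchangeable units. We give a justification based on a different condition: the treated unit's latent path lies in the convex hull of the donors' latent paths. These paths are otherwise arbitrary, and they are observed with noise that is independent across units.

For the ridge synthetic control with a prespecified penalty, we prove three results.

1. With a known sub-Gaussian bound on the noise, the placebo gaps give a confidence interval that is valid at every sample size.
2. Suppose the noise is Gaussian, with an unknown serial covariance shared up to comparable scales, and the treated unit is no noisier than its constituents. Then a slightly inflated tail average of the placebo gaps is by itself a valid critical value as the number of donors $N$ grows. This requires the penalty to dominate $\log N$ times the norm of the pre-treatment noise covariance.
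3. With a penalty of the right order, both intervals have expected length of optimal order over factor models with bounded leverage, however weak the factors. Optimality is proved when the interval does not assume that the latent weights are spread over more than $N/6$ donors.

For simplex-constrained weights, no fixed multiple of the largest placebo gap is valid.

## 1 Introduction

A synthetic control (SC) predicts the untreated outcome of a treated unit by a weighted combination of untreated donors (Abadie and Gardeazabal, 2003; Abadie et al., 2010). Its customary measure of uncertainty is the in-space placebo analysis. Each donor in turn plays the role of the treated unit, and the actual estimate is compared with the resulting placebo gaps. Two difficulties stand in the way of reading this comparison as statistical inference.

- **Weight shifts.** When the donors are noisy, the best-fitting weights depend on the distribution of the latent factors, and they change when that distribution changes. The resulting bias persists in long panels (Ferman and Pinto, 2021).
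- **Non-exchangeability.** SC is used because the treated unit differs from a typical donor. Its prediction error need not be distributed like a placebo gap (Hahn and Shi, 2017).

Koo and Guo (2025) address weight shifts by allowing the post-treatment weight to violate the pre-treatment moment equations by a tolerance $\lambda$. They develop inference for the resulting conservative proxy of the effect, with a fixed number of donors and with $\lambda$ supplied by the analyst. This raises the question of whether the data can replace $\lambda$, so that inference concerns the effect itself.

We answer this question for the shifts that arise when noisy donors span the treated unit at the latent level. The placebo gaps carry the required information, and exchangeability is not needed to use it.

### 1.1 Our Results and Contributions

Suppose the treated unit's latent path is a convex combination of the donors' paths, with weights at most $1/n$. The default $n=1$ is the plain convex hull condition. Let $\hat\tau$ be the ridge SC estimate of the average effect $\bar\tau$, and let $\hat p_1,\dots,\hat p_N$ be the ridge placebo gaps.

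Our main result, Theorem 2, concerns the interval

$$
\hat\tau\ \pm\ (1+\delta)\times\big\{\text{mean of the }\max(1,\lfloor\alpha n\rfloor)\text{ largest values of }|\hat p_j|\big\},
$$

where $\delta>0$ is any fixed constant. Under the Gaussian noise and penalty conditions described in the abstract, its coverage is at least $1-\alpha-o(1)$ as $N\to\infty$. This holds uniformly over the latent paths, the serial covariance and the numbers of periods. No rank, factor strength or stationarity condition is imposed, and no standard error is estimated.

The other results are as follows.

1. Theorem 1 writes the estimation error as a weighted average of shrunken placebo gaps plus a remainder with a dimension-free tail bound. This gives finite-sample coverage when a sub-Gaussian noise bound $\sigma$ is known.
2. Theorem 3 considers factor models with bounded leverage, $T_0$ pre-treatment periods and $T_1$ post-treatment periods. With a penalty of order $\sigma^2(N+T_0)$, both intervals have expected length at most of order
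$$
\sigma\left\{\sqrt{\frac{\log(eN/n)}{\min(T_0,T_1)}}+\frac1{\sqrt N}\right\}.\tag{1}
$$
Theorem 4 shows, for $n\le N/6$, that no interval valid under our assumptions has a smaller worst-case order on this class.
3. Proposition 1 shows that the choice of estimator matters. With simplex weights, all placebo gaps can tend to zero while the treated unit's bias does not.

### 1.2 Other Related Works

**Placebo inference.** Firpo and Possebom (2018) and Lei and Sudijono (2024) base validity on the assignment mechanism. Liu and Xu (2026) use exchangeable scores. Spruk (2026) calibrates a drift bound from the donors, assuming exchangeable placebo errors. Conley and Taber (2011) and Arkhangelsky et al. (2021) use untreated units to estimate the noise in settings where the bias is absent or negligible. In Theorem 2, the same gaps account for both bias and noise.

**Sensitivity analysis in SC.** The closest idea is due to Ferguson and Ross (2020). They assume that the treated unit's misspecification is no larger than that of some donor, and they do not claim sampling-based coverage. We derive such a comparison from the convex hull condition. Liu (2025) studies partial identification from weights that match population trends. We observe only one noisy path per unit.

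**Factor models.** Ben-Michael et al. (2021) and Hirshberg (2021) bound the error of regularized SC estimators in terms of the unobserved signal. Armstrong et al. (2022) give intervals that are robust to weak factors, given a bound on their number. Chernozhukov et al. (2021) permute residuals over time under stability conditions. Our bound on the bias is observable, and our coverage results place no restriction on the donors' latent paths.

**Borrowed tools.** Proposition 2 reinterprets classical errors-in-variables algebra (Guttman, 1956; Klepper and Leamer, 1984). The proof of Theorem 2 uses the tail-average representation of Rockafellar and Uryasev (2000) and a leave-one-out variance argument in the style of Devroye and Wagner (1979). The stability condition usually needed in that argument is replaced by Kane's (2011) bound for polynomial threshold functions.

**Notation.** $\Delta^N$ is the probability simplex, $\|\cdot\|$ is the Euclidean or operator norm, and $G$ is a standard normal variable independent of everything else. A random vector $\varepsilon$ is $\sigma$-sub-Gaussian if $\mathbb E e^{a^\top\varepsilon}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. For a random $R\ge0$, we write $U=o_p(R)$ if $\mathbb P(|U|>aR)\to0$ for every $a>0$. We write $U=O_p(R)$ if $\limsup\mathbb P(|U|>aR)\to0$ as $a\to\infty$.

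## 2 Synthetic Control: Essential Assumptions and Challenges

### 2.1 The Latent Convex Hull Model

Units $0,1,\dots,N$ are observed for $T=T_0+T_1$ periods, with $N\ge2$. Unit 0 is treated in the last $T_1$ periods, with non-random effects whose average is $\bar\tau$. The untreated outcome paths are

$$
Y_j^{(0)}=m_j+\varepsilon_j\in\mathbb R^T,\qquad j=0,\dots,N.
$$

The latent paths $m_j$ are fixed, or conditioned on.

**Assumption 1.** The vectors $\varepsilon_0,\dots,\varepsilon_N$ are independent with mean zero. For a given integer $1\le n\le N$, there is $\beta\in\Delta^N$ with $\max_j\beta_j\le1/n$ and $m_0=\sum_{j=1}^N\beta_jm_j$.

The weight $\beta$ is unknown and need not be unique. Any factor model with the treated loading in the convex hull of the donors' loadings satisfies the hull condition with $n=1$. The number of factors is unrestricted, and new factors may appear after treatment. A larger $n$ expresses the belief that the treated unit resembles a mixture of many donors.

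For $a\in\mathbb R^T$, write $a^{\rm pre}$ for its first $T_0$ entries and $\bar a$ for the average of the others. Let $x_j$ be the observed pre-treatment path of unit $j$, and let $y_j$ be its observed post-treatment average.

### 2.2 A Challenge: Simplex Placebos Can Miss the Bias

The classical estimator is $\hat\tau^{\rm SC}=y_0-\sum_j\hat w_jy_j$, where $\hat w$ minimizes $\|x_0-\sum_jw_jx_j\|^2$ over $\Delta^N$. Its placebo gap $\hat p_j^{\rm SC}$ applies the same rule to donor $j$, using the other donors.

**Proposition 1.** For every even $N\ge10$, there is a five-factor model with i.i.d. standard normal noise and no treatment effect that satisfies Assumption 1 with $n=N/2$ and has

$$
\hat\tau^{\rm SC}\xrightarrow{p}\frac1{N+1},\qquad \max_j|\hat p_j^{\rm SC}|\xrightarrow{p}0\qquad\text{as }T_0,T_1\to\infty .
$$

Moreover, with probability tending to one, the treated unit has the largest ratio of post- to pre-treatment mean squared prediction error.

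Thus no fixed multiple of the largest simplex placebo gap is a valid critical value. By a diagonal argument, the failure persists along sequences with $N\to\infty$.

## 3 Robust Identification under Weight Shifts

A population calculation shows why unconstrained placebos behave differently. Let $X=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)^\top$, and define

$$
\Sigma=\mathbb E X^\top X/T_0,\qquad \gamma=\mathbb E X^\top x_0/T_0,\qquad \mu=\mathbb Ey,\qquad \mu_Y=\mathbb Ey_0 .
$$

The uncertainty class of Koo and Guo (2025) is $\Omega(\lambda)=\{w\in\Delta^N:\|\gamma-\Sigma w\|_\infty\le\lambda\}$. The population regression of donor $j$ on the other donors has pre-treatment mean squared error $s_j^2=1/(\Sigma^{-1})_{jj}$ and post-treatment gap $p_j=s_j^2(\Sigma^{-1}\mu)_j$.

**Proposition 2.** Suppose Assumption 1 holds, $D_j=\mathbb E\|\varepsilon_j^{\rm pre}\|^2/T_0$ is finite for each donor, and $\Sigma$ is nonsingular. Then $D_j\le s_j^2$, we have $\beta\in\Omega(\max_js_j^2/n)$, and

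$$
(\mu_Y-\mu^\top\Sigma^{-1}\gamma)-\bar\tau=\sum_j\beta_j\frac{D_j}{s_j^2}\,p_j.\tag{2}
$$

The donors therefore supply a valid tolerance $\lambda$, but (2) can be far more informative. Take one factor with pre-treatment second moment one and post-treatment mean one, and unit noise variance. Let half the donors have loading $1$, the other half $-1$, and the treated unit $0$. With $n=1$, the effects implied by $\Omega(\max_js_j^2)$ span an interval of length at least one. In contrast, $|p_j|=1/N$ for every $j$.

## 4 Estimation Procedure

Fix a penalty $\kappa>0$ that does not depend on the data. The ridge SC (see Doudchenko and Imbens, 2016) has donor weights $(X^\top X+\kappa I)^{-1}X^\top x_0$. It has an equivalent form in terms of time weights (Shen et al., 2023):

$$
\theta=\arg\min_{\vartheta\in\mathbb R^{T_0}}\Big\{\sum_{j=1}^N(y_j-\vartheta^\top x_j)^2+\kappa\|\vartheta\|^2\Big\},\qquad \hat\tau=y_0-\theta^\top x_0.\tag{3}
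$$

Let $\theta_j$ solve (3) with donor $j$ omitted. The placebo gap of donor $j$ is $\hat p_j=y_j-\theta_j^\top x_j$. The treated unit enters no placebo fit.

Let $V$ be the minimum value in (3), and put $L^2=1/T_1+V/\kappa$. Write ${\rm Top}_\ell$ for the mean of the $\ell$ largest values of $|\hat p_j|$.

## 5 Placebo-based Inference

### 5.1 Inference Challenge: Overfitting and Dependence

Two problems separate (2) from a confidence interval. First, $\theta$ is fitted on the donors that make up the treated unit, and it may fit their noise almost perfectly. Second, the placebo gaps can be strongly dependent. If two donors share a large private factor, each is predicted mainly from the other, and their gaps are nearly negatives of one another. Arguments that require predictions to be stable under deletion of a donor therefore do not apply.

### 5.2 Two Confidence Intervals

The first interval uses a noise bound $\sigma$. Let $u_\alpha>1$ solve $ue^{1-u}=\alpha$, and define

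$$
{\rm CI}^{\rm F}_\alpha=\big[\hat\tau\pm\{{\rm Top}_n+2\sqrt{u_\alpha}\,\sigma L\}\big].
$$

For $\alpha=0.05$, the multiplier $2\sqrt{u_\alpha}$ is about $4.8$.

The second interval uses only the placebo gaps. For a fixed $\delta>0$, define

$$
{\rm CI}^{\rm P}_\alpha=\big[\hat\tau\pm(1+\delta){\rm Top}_\ell\big],\qquad \ell=\max(1,\lfloor\alpha n\rfloor).
$$

Whenever either interval covers $\bar\tau$, its point closest to zero is no larger in magnitude than $\bar\tau$ and does not have the opposite sign. That point is a counterpart of the weight-robust effect of Koo and Guo (2025) that needs no tolerance $\lambda$.

## 6 Theoretical Justification

We begin with a finite-sample version of (2).

**Assumption 2.** Each $\varepsilon_j$, $0\le j\le N$, is $\sigma$-sub-Gaussian.

The noise distributions, including their serial dependence, may differ across units.

**Theorem 1.** Under Assumptions 1 and 2, for all $N,T_0,T_1$ and $\kappa>0$,

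$$
\hat\tau-\bar\tau=\sum_{j=1}^N\beta_jr_j\hat p_j+LW,
$$

where the random coefficients $r_j$ lie in $[0,1]$ and $\mathbb P(|W|>2\sigma\sqrt u)\le ue^{1-u}$ for all $u\ge1$. Consequently, $\mathbb P(\bar\tau\in{\rm CI}^{\rm F}_\alpha)\ge1-\alpha$.

The next assumption lets the placebo gaps account for the noise as well.

**Assumption 3.** $\varepsilon_j\sim\mathcal N(0,\sigma_j^2\Gamma)$ for an unknown positive semidefinite $T\times T$ matrix $\Gamma$ and unknown scales $\sigma_j$. The donors satisfy $\underline\sigma\le\sigma_j\le1$ for a fixed $\underline\sigma>0$, and $0\le\sigma_0\le\sum_j\beta_j\sigma_j$.

Identically distributed Gaussian noise is a special case. The matrix $\Gamma$ need not be stationary, and it may link the pre- and post-treatment periods. Let $\Gamma^{\rm pre}$ be its pre-treatment block.

**Theorem 2.** Fix $\alpha\in(0,1)$ and $\delta>0$. Consider any sequence of models satisfying Assumptions 1 and 3 with

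$$
N\to\infty,\qquad \|\Gamma^{\rm pre}\|\log N/\kappa\to0 .
$$

The latent paths, $T_0$, $T_1$ and $n$ may vary arbitrarily along the sequence. Then

$$
\liminf\mathbb P(\bar\tau\in{\rm CI}^{\rm P}_\alpha)\ge1-\alpha .
$$

If $n$ is bounded, the coverage tends to one. In particular, under the plain convex hull condition,

$$
\mathbb P\big\{|\hat\tau-\bar\tau|>(1+\delta)\max_j|\hat p_j|\big\}\to0 .
$$

The proof shows that the empirical distribution of the gaps behaves as if independent noise had been added to their latent parts, despite the dependence described in Section 5.1. The key fact is algebraic. Along the noise direction that matters, the latent part of each gap is a ratio of two quadratic polynomials. Any threshold function of such a ratio is insensitive to most coordinates.

**Remark 1 (Quantiles do not suffice).** Let all pre-treatment outcomes be zero, $T_1=1$, and the post-treatment noise be standard normal. Then $\hat p_j=y_j$. Suppose $\lfloor\alpha N/2\rfloor$ donors have $\bar m_j=N$, the others have $\bar m_j=0$, and $\beta$ is uniform. The error diverges, while the $1-\alpha$ quantile of the $|\hat p_j|$ is $O_p(1)$. So the tail average cannot be replaced by a quantile. If only donor 1 has $\bar m_1=N$ and $\beta_1=1$, then taking $\delta=0$ gives limiting coverage $1/2$.

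We now turn to length. For a constant $C_F$, let $\mathcal F$ be the class of models whose donors satisfy two conditions.

- **(F1)** For each donor $j$, $m_j=\sum_{i\ne j}a_{ji}m_i$, where the sum is over donors and $\sum_ia_{ji}^2\le C_F^2/N$.
- **(F2)** There is $\theta^*$ with $\|\theta^*\|^2\le C_F^2/T_0$ and $\bar m_j=\theta^{*\top}m_j^{\rm pre}$ for every donor.

In a factor model, these hold when the loadings have leverage $O(1/N)$ and the post-treatment factor mean has leverage $O(1/T_0)$. Leverage is unchanged by rescaling a factor, so arbitrarily weak factors are allowed.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, the model is in $\mathcal F$, and $\kappa/\{\sigma^2(N+T_0)\}\in[1/C_0,C_0]$. Then the expected lengths of ${\rm CI}^{\rm F}_\alpha$ and ${\rm CI}^{\rm P}_\alpha$ are at most a constant times (1). The constant depends only on $C_F,C_0,\alpha$ and $\delta$.

Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 3 with $\underline\sigma=1/2$ and $\|\Gamma\|\le\sigma^2$. With the penalty of Theorem 3, both Theorems 1 and 2 apply on $\mathcal P$.

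**Theorem 4.** There are absolute constants $c_0,C_1>0$ such that the following holds whenever $C_F\ge C_1$ and $1\le n\le N/6$. Every interval with coverage at least $4/5$ throughout $\mathcal P$ has worst-case expected length over $\mathcal P\cap\mathcal F$ at least $c_0$ times (1).

Each term in (1) is therefore unavoidable. This includes the factor $\sqrt{\log N}$ incurred by using the largest placebo gap when $n=1$.

## 7 Conclusion and Discussion

For ridge synthetic controls, the latent convex hull condition can replace exchangeability as the basis of placebo inference. Under the stated noise conditions, the resulting intervals cover the effect itself and have optimal length up to constants.

Several restrictions remain. The results do not cover shifts in the latent weight $\beta$ itself, for which a sensitivity analysis is still needed. Dependence across units must be absorbed by the latent paths. Theorem 2 assumes Gaussian noise and gives no rate of convergence, so for small donor pools only Theorem 1 provides a guarantee. A penalty chosen from the same data is not covered.

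## Appendix A. Proofs of Theorems and Propositions

### A.1 A leave-one-out identity

Define the contrasts $c=(-\theta,\mathbf 1/T_1)$ and $c_j=(-\theta_j,\mathbf 1/T_1)$ in $\mathbb R^T$. Put $q_j=c_j^\top m_j$ and $\eta_j=c_j^\top\varepsilon_j$. Then

$$
\hat p_j=q_j+\eta_j,\qquad \hat\tau-\bar\tau=\sum_j\beta_j\,c^\top m_j+c^\top\varepsilon_0.\tag{4}
$$

Let $A_j=\kappa I+X_{-j}X_{-j}^\top$ and $\langle a,b\rangle_j=a^\top A_j^{-1}b$, with norm $\|\cdot\|_j$. Let $u_j=m_j^{\rm pre}/\|m_j^{\rm pre}\|_j$, or $u_j=0$ if $m_j^{\rm pre}=0$. Define

$$
h_j=1+\|x_j\|_j^2,\quad z_j=\langle u_j,x_j\rangle_j,\quad \zeta_j=\langle u_j,\varepsilon_j^{\rm pre}\rangle_j,\quad r_j=1-z_j^2/h_j\in[0,1].
$$

The objects $c_j$, $A_j$ and $u_j$ are independent of $\varepsilon_j$.

Let $V_j$ be the minimum in (3) without donor $j$. The objective in (3) equals $V_j+(\vartheta-\theta_j)^\top A_j(\vartheta-\theta_j)+(y_j-\vartheta^\top x_j)^2$. Minimizing it gives

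$$
\theta=\theta_j+A_j^{-1}x_j\,\hat p_j/h_j,\qquad V=V_j+\hat p_j^2/h_j.\tag{5}
$$

Since $\langle m_j^{\rm pre},x_j\rangle_j=(z_j-\zeta_j)z_j$, we obtain $c^\top m_j=q_j-\hat p_j(z_j-\zeta_j)z_j/h_j$. Equivalently,

$$
c^\top m_j=r_j\hat p_j-\eta_j+\hat p_j\zeta_jz_j/h_j.\tag{6}
$$

### A.2 Proof of Theorem 1

Let $L_j^2=1/T_1+V_j/\kappa$ and $\nu_j=(\eta_j/L_j,\sqrt\kappa\,\zeta_j)\in\mathbb R^2$. By (5), $L^2=L_j^2+\hat p_j^2/(\kappa h_j)$. Since $z_j^2\le h_j$, (6) and the Cauchy–Schwarz inequality give

$$
|c^\top m_j-r_j\hat p_j|\le L\|\nu_j\|.
$$

We claim that $\nu_j$ is $\sigma$-sub-Gaussian given the other donors. For any scalar $a$ and vector $d$, the normal equations for $\theta_j$ yield

$$
\kappa\|a\theta_j+d\|^2\le\|ay_{-j}-X_{-j}^\top(a\theta_j+d)\|^2+\kappa\|a\theta_j+d\|^2=a^2V_j+d^\top A_jd .
$$

Take $a=b_1/L_j$ and $d=-b_2\sqrt\kappa A_j^{-1}u_j$. It follows that $b^\top\nu_j$ is a linear form in $\varepsilon_j$ whose coefficient vector has squared norm at most $a^2/T_1+a^2V_j/\kappa+b_2^2=\|b\|^2$. This proves the claim. Integrating the sub-Gaussian bound against a Gaussian $b$ gives $\mathbb E\exp\{t\|\nu_j\|^2/(2\sigma^2)\}\le(1-t)^{-1}$ for $0\le t<1$.

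By (4), the stated decomposition holds with $W=c^\top\varepsilon_0/L+W'$. Here $W'$ depends only on the donors, and $W'^2\le\sum_j\beta_j\|\nu_j\|^2$. By Jensen's inequality, $\mathbb E\exp\{tW'^2/(2\sigma^2)\}\le(1-t)^{-1}$. Since $\|c\|\le L$, for $0\le s<1$,

$$
\begin{aligned}
\mathbb Ee^{sW^2/(4\sigma^2)}&=\mathbb Ee^{\sqrt{s/2}\,GW/\sigma}\le\mathbb Ee^{sG^2/4+\sqrt{s/2}\,GW'/\sigma}\\
&=(1-s/2)^{-1/2}\,\mathbb E\exp\Big\{\frac{s}{2-s}\cdot\frac{W'^2}{2\sigma^2}\Big\}\le\frac{(1-s/2)^{1/2}}{1-s}\le\frac1{1-s}.
\end{aligned}
$$

Markov's inequality with $s=1-1/u$ gives the tail bound. Coverage follows because $\sum_j\beta_j|\hat p_j|\le{\rm Top}_n$. ∎

### A.3 Proof of Theorem 2

Put $\omega=\|\Gamma^{\rm pre}\|/\kappa$, $\|a\|_\Gamma^2=a^\top\Gamma a$ and $v=\|c\|_\Gamma$. Write $\eta_j=\|c_j\|_\Gamma\,g_j$, where $g_j\sim\mathcal N(0,\sigma_j^2)$ given the other donors. When $\|c_j\|_\Gamma=0$, take $g_j$ to be an auxiliary variable with this law.

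Since $\Gamma^{\rm pre}\preceq\omega A_j$, (5) gives

$$
\|c-c_j\|_\Gamma\le\sqrt\omega\,|\hat p_j|.\tag{7}
$$

Also, $\zeta_j$ is conditionally centered normal with variance at most $\omega$. Because $\omega\log N\to0$, a union bound shows that $\max_j(\sqrt\omega|g_j|+|\zeta_j|)=o_p(1)$. Hence (4), (6) and (7) give, uniformly in $j$,

$$
\hat p_j=q_j+vg_j+o_p(1)|\hat p_j|,\qquad c^\top m_j=r_jq_j-(1-r_j)vg_j+o_p(1)|\hat p_j|.\tag{8}
$$

Define $\Psi_t(x,s)=\mathbb E(|x+sG|-t)_+$ for $t\ge0$. This function is jointly convex in $(x,s)$, even in each of $x$ and $s$, and 1-Lipschitz in $x$ and in $t$. The following lemma is proved in Appendix B.

**Lemma 1.** Under the conditions of Theorem 2, let $w\in\Delta^N$ be non-random with $\max_jw_j\to0$. Fix $a\ge0$ and $B<\infty$, and set $\chi_j(x,g)=(|x+g|-a)_+-\Psi_a(x,\sigma_j)$. Let $\mathcal B=\{v>0,\ \sum_jw_j|\hat p_j|\le Bv\}$. Then

$$
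\mathbf 1_{\mathcal B}\sum_jw_j\chi_j(q_j/v,g_j)\xrightarrow{p}0,\qquad \mathbf 1_{\mathcal B}\sum_jw_j(1-r_j)g_j\xrightarrow{p}0 .
$$

We first deduce that, for such $w$ and any random $R\ge v+\sum_jw_j|\hat p_j|$,

$$
\sup_{0\le t\le R}\Big|\sum_jw_j\big\{(|\hat p_j|-t)_+-\Psi_t(q_j,\sigma_jv)\big\}\Big|+v\Big|\sum_jw_j(1-r_j)g_j\Big|=o_p(R).\tag{9}
$$

By (8), replacing $\hat p_j$ by $q_j+vg_j$ changes the left side by $o_p(R)$. After this replacement, the left side is at most $2v\sum_jw_j(|g_j|+1)$. This bound vanishes if $v=0$, and it is $O_p(R)/B$ on $\{R>Bv\}$.

On the remaining event $\{v>0,R\le Bv\}\subseteq\mathcal B$, apply Lemma 1 on a finite grid of values $a=t/v\in[0,B]$. This suffices because $\chi_j$ is 2-Lipschitz in $a$. Letting $B\to\infty$ proves (9).

By passing to subsequences, we may assume that $n\to\infty$ or that $n$ is bounded.

**Case $n\to\infty$.** Take $w=\beta$ and $R=v+{\rm Top}_\ell$. This is allowed because $\sum_j\beta_j|\hat p_j|\le{\rm Top}_n\le{\rm Top}_\ell$. At $t=0$, (9) gives ${\rm Top}_\ell\ge\underline\sigma\sqrt{2/\pi}\,v-o_p(R)$. Therefore $R=O_p({\rm Top}_\ell)$.

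Given the donors, $\hat\tau-\bar\tau$ is normal with mean $b=\sum_j\beta_jc^\top m_j$ and standard deviation $\sigma_0v$. By (8) and (9), $|b|\le\sum_j\beta_j|q_j|+o_p(R)$.

Let $t$ be the $\ell$-th largest value of $|\hat p_j|$. Convexity, the condition $\sigma_0\le\sum_j\beta_j\sigma_j$, and (9) give

$$
\begin{aligned}
\Psi_t(b,\sigma_0v)&\le\sum_j\beta_j\Psi_t(q_j,\sigma_jv)+o_p(R)\\
&\le\frac1n\sum_j(|\hat p_j|-t)_++o_p(R)=\frac\ell n({\rm Top}_\ell-t)+o_p({\rm Top}_\ell).
\end{aligned}
$$

Eventually $\ell\le\alpha n$. So, with probability tending to one,

$$
\mathbb E\big[(|\hat\tau-\bar\tau|-t)_+\mid\text{donors}\big]\le\alpha\{(1+\delta){\rm Top}_\ell-t\}.
$$

On this event, Markov's inequality bounds the conditional non-coverage probability by $\alpha$. If ${\rm Top}_\ell=0$, the last display forces $\hat\tau=\bar\tau$ almost surely.

**Case $n$ bounded.** Apply (9) with uniform $w$, $R=v+{\rm Top}_1$ and $t={\rm Top}_1$. Every term $(|\hat p_j|-t)_+$ vanishes, so $\Psi_t(0,\underline\sigma v)=o_p(R)$.

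On the event $\{v>0,{\rm Top}_1\le Bv\}$, this quantity is at least $R\,\Psi_B(0,\underline\sigma)/(1+B)$. The event therefore has vanishing probability for each $B$, which means that $v=o_p({\rm Top}_1)$. Since ${\rm Top}_1\le n\,{\rm Top}_\ell$, (4) and (8) give

$$
|\hat\tau-\bar\tau|\le\{1+o_p(1)\}\sum_j\beta_j|\hat p_j|+O_p(v)\le\{1+o_p(1)\}{\rm Top}_\ell .\qquad∎
$$

### A.4 Proof of Theorem 3

Let $T_*=\min(T_0,T_1)$, and let $\lesssim$ hide constants depending on $C_F,C_0,\alpha,\delta$. Evaluating the objective in (3) at $\theta^*$ and using (F2),

$$
\mathbb EV\le N\sigma^2(1/T_1+C_F^2/T_0)+\kappa C_F^2/T_0\lesssim\sigma^2(N/T_*+1).
$$

Hence $\mathbb EL^2\lesssim1/T_*$.

Let $\mathcal E$ be the $T_0\times N$ matrix of the donors' pre-treatment noise, and let $\bar\varepsilon=(\bar\varepsilon_1,\dots,\bar\varepsilon_N)$. For unit vectors $a,b$, the variable $a^\top\mathcal Eb$ is $\sigma$-sub-Gaussian. The standard net argument (Vershynin, 2018, Section 4.4) then gives $\mathbb E\|\mathcal E\|^2\lesssim\sigma^2(N+T_0)\lesssim\kappa$.

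By (F1),

$$
q_j=\sum_{i\ne j}a_{ji}\big\{(y_i-\theta_j^\top x_i)-\bar\varepsilon_i+\theta_j^\top\varepsilon_i^{\rm pre}\big\}.
$$

Since $V_j\le V$, it follows that

$$
\max_j|q_j|\le\frac{C_F}{\sqrt N}\Big\{\sqrt V\big(1+\|\mathcal E\|/\sqrt\kappa\big)+\|\bar\varepsilon\|\Big\}.
$$

By Cauchy–Schwarz, $\mathbb E\max_j|q_j|\lesssim\sigma(T_*^{-1/2}+N^{-1/2})$.

Next, let $Z$ be the mean of the $\ell$ largest values of $|\eta_j|/L_j$. Each $\eta_j/L_j$ is $\sigma$-sub-Gaussian, so Jensen's inequality gives $\mathbb Ee^{Z^2/(4\sigma^2)}\le\sqrt2N/\ell$. Thus $\mathbb EZ^2\le4\sigma^2\log(\sqrt2N/\ell)\lesssim\sigma^2\log(eN/n)$, because $\ell\ge\alpha n/2$.

Finally, ${\rm Top}_n\le{\rm Top}_\ell\le\max_j|q_j|+LZ$. Another application of Cauchy–Schwarz completes the proof. ∎

### A.5 Proof of Theorem 4

We construct two random models $P$ and $P'$, together with one data set. Conditionally on either model, the data have that model's law. The model $P$ has no effect, and $P'$ has average effect $\bar\tau'$.

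Suppose that, with probability at least $0.45$, we have $P\in\mathcal P\cap\mathcal F$, $P'\in\mathcal P$ and $|\bar\tau'|\ge d$. Then, with probability at least $0.45-2/5$, this event holds and the interval contains both $0$ and $\bar\tau'$. The worst-case expected length over $\mathcal P\cap\mathcal F$ is therefore at least $d/20$.

We give three constructions. In each, $P$ has $\Gamma=\sigma^2I$, donor scales equal to one, and $\sigma_0=0$. The first $N'=\lceil N/2\rceil$ donors form group 1, and the others form group 2.

For the first two constructions, fix a unit vector $\iota\in\mathbb R^T$. Split each donor's noise into independent parts, $\varepsilon_j=a_j\iota+\varepsilon_j'$, with

$$
a_j\sim\mathcal N(0,\sigma^2/2),\qquad \varepsilon_j'\sim\mathcal N\big(0,\sigma^2(I-\iota\iota^\top/2)\big).
$$

The model $P'$ has latent donor paths $m_j+a_j\iota$ and noise $\varepsilon_j'$.

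Let $J$ index the $n$ largest $a_j$ in group 1, and let $a_J$ be their mean. A ${\rm Binomial}(N',n/N')$ variable has median $n$, and $n/N'\le1/3$. So, with probability at least $1/2$,

$$
a_J\ge\frac{\sigma}{\sqrt2}\Phi^{-1}(1-n/N')\ge c_1\sigma\sqrt{\log(eN/n)}\tag{10}
$$

for an absolute constant $c_1>0$.

**The $T_1$ term.** In $P$, let all latent paths be zero. Let $\iota$ be the normalized indicator of the post-treatment periods. In $P'$, take $\beta$ uniform on $J$ and the effect path $-a_J\iota$. The treated unit's observed path is zero in both models, and $|\bar\tau'|=|a_J|/\sqrt{T_1}$.

**The $T_0$ term.** In $P$, let the treated unit and group 1 have latent path zero. Let group 2 have the constant path $-M\mathbf 1$. For $C_F\ge2$, averaging within groups verifies (F1), and $\theta^*=\mathbf 1/T_0$ verifies (F2).

Let $\iota$ be the normalized indicator of the pre-treatment periods. Put $d_1=a_J/\sqrt{T_0}$, and let $d_2$ be the group 2 mean of $a_j/\sqrt{T_0}$. In $P'$, spread mass $s=d_1/(M+d_1-d_2)$ uniformly on group 2 and mass $1-s$ uniformly on $J$.

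The treated latent path is then zero before treatment and $-sM$ afterwards. A constant effect $\bar\tau'=sM$ reproduces the data. For sufficiently large $M$, with probability at least $0.45$, (10) holds, $s\in[0,1]$ and $\bar\tau'\ge d_1/2$.

**The $N$ term.** Let $f\sim\mathcal N(\mathbf 1_{\rm post},I_T)$ and $b^2=\sigma^2/(2N')$. In $P$, the treated unit and group 1 have latent path $bf$, and group 2 has path zero. Condition (F1) holds as before. Condition (F2) holds with $\|\theta^*\|=|\bar f|/\|f^{\rm pre}\|$, which is at most $C_1/\sqrt{T_0}$ with probability at least $1/2$ for an absolute constant $C_1$.

In group 1, split $\varepsilon_j=a_j+\varepsilon_j'$ into independent $\mathcal N(0,\sigma^2I/2)$ vectors, and let $a_*$ be the group average of the $a_j$. In $P'$, group 1 has latent paths $bf+a_j$ and scale $1/\sqrt2$, while group 2 is unchanged. Give each group total weight $1/2$, spread uniformly.

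The treated latent path is then $(bf+a_*)/2$. The rest of its observed path is $(bf-a_*)/2$. This Gaussian vector is uncorrelated with every $bf+a_j$, so it is independent of all the new latent paths and of the donors' noise. It has mean $b\mathbf 1_{\rm post}/2$ and covariance $\sigma^2I/(4N')$. Thus $P'\in\mathcal P$, with $\sigma_0=(4N')^{-1/2}$ and $\bar\tau'=b/2$.

The largest of the three lower bounds has the order of (1). ∎

### A.6 Proof of Proposition 1

Let $\phi=4\pi/N$. For $i=1,\dots,N/2$, take donor loadings

$$
(\rho\cos i\phi,\rho\sin i\phi,0,0,1)\quad\text{and}\quad(0,0,\rho\cos i\phi,\rho\sin i\phi,-1).
$$

The treated loading $(0,0,0,0,1)$ is the average of the first group. Choose factors with pre-treatment empirical second moment $I_5$. After treatment, let their empirical mean be $(0,0,0,0,1)$ and their empirical covariance be $I_5$.

Write $b_j$ for the donor loadings. For a target unit with loading $b$, the SC objective divided by $T_0$ converges uniformly in probability to

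$$
1+\Big\|\sum_jw_jb_j-b\Big\|^2+\|w\|^2 .
$$

This limit is strictly convex, so the fitted weights converge to its minimizer.

Consider the donor with loading $(\rho,0,0,0,1)$, and put weight $1/2$ on each of its two neighbours in its polygon. Half the gradient equals $1/2-\rho^2(1-\cos\phi)\cos\phi$ at these neighbours. At every other donor it is at least $-\rho^2(1-\cos\phi)\max(0,\cos2\phi)$. Since $\cos\phi>\max(0,\cos2\phi)$, these weights are optimal for large $\rho$.

They match the fifth coordinate exactly. Hence this donor's gap tends to zero and its error ratio tends to one. By symmetry, the same holds for every donor.

For the treated unit, symmetry makes the weights uniform within each group. With mass $s$ on the second group, the objective is $1+4s^2+2\{(1-s)^2+s^2\}/N$. It is minimized at $s=1/(2N+2)$. The gap tends to $2s=1/(N+1)$. In the limit, the post-treatment mean squared error exceeds the pre-treatment one by $4s^2>0$. ∎

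### A.7 Proof of Proposition 2

Let $D={\rm diag}(D_j)$. By independence, $\Sigma-D$ is the Gram matrix of the vectors $m_j^{\rm pre}/\sqrt{T_0}$, and $\gamma=(\Sigma-D)\beta$. Thus $s_j^2=\min\{a^\top\Sigma a:a_j=1\}\ge D_j$, and $\|\gamma-\Sigma\beta\|_\infty=\max_jD_j\beta_j\le\max_js_j^2/n$. Since $\bar\tau=\mu_Y-\mu^\top\beta$, the left side of (2) equals $\mu^\top\Sigma^{-1}D\beta$, which is the right side. ∎

## Appendix B. Proofs of Lemmas

### B.1 An influence bound

For a function $f$ of $\xi\sim\mathcal N(0,I_k)$, let $\Pi_if=f-\mathbb E[f\mid\xi_{-i}]$ and $\mathcal I(f)=\sum_i\mathbb E(\Pi_if)^2$.

**Lemma 2.** If $f=\mathbf 1\{Q(\xi)>0\}$ for a polynomial $Q$ of degree at most two, then $\mathcal I(f)\le\sqrt k$.

*Proof.* Kane (2011) proves the following. If $f$ is a threshold function of a polynomial of degree $d$, $\xi'$ is an independent copy of $\xi$, and $0\le\phi\le\pi/2$, then

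$$
\mathbb P\{f(\xi)\ne f(\xi\cos\phi+\xi'\sin\phi)\}\le d\phi/\pi .
$$

In terms of the Hermite coefficients $f_\nu$, the left side equals $2\sum_\nu f_\nu^2(1-\cos^{|\nu|}\phi)$. Also, $\mathcal I(f)\le\sum_\nu f_\nu^2\min(|\nu|,k)$.

Choose $\cos\phi=e^{-1/k}$. Then $\phi\le\sqrt{2/k}$ and $1-e^{-|\nu|/k}\ge\min(|\nu|,k)/(2k)$. Therefore $\mathcal I(f)\le2k\phi/\pi\le\sqrt k$. ∎

### B.2 Proof of Lemma 1

Let $U_j$ denote either $\chi_j(q_j/v,g_j)$ or $(1-r_j)g_j$, set to zero when $v=0$. In both cases $|U_j|\le|g_j|+1$, so $\mathbb EU_j^2\le4$.

**Step 1: Reduction to $k$ donors.** Fix $k$, and draw $J_1,\dots,J_k$ independently from $w$, independently of the data. These indices are distinct with probability tending to one. We have

$$
\mathbb E\Big(k^{-1}\sum_iU_{J_i}-\sum_jw_jU_j\Big)^2\le4/k .
$$

On $\mathcal B$, the conditional probability that $\max_i|\hat p_{J_i}|>k^2Bv$ is at most $1/k$.

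For a set $S$ of $k$ donors, let $\mathcal B_S=\{v>0,\ \max_{j\in S}|\hat p_j|\le k^2Bv\}$. It suffices to prove, for every sequence of such sets and every $\epsilon>0$, that

$$
\limsup\mathbb P\Big(\mathcal B_S,\ \Big|k^{-1}\sum_{j\in S}U_j\Big|>\epsilon\Big)\le\frac{80}{\epsilon^2\sqrt k}.\tag{11}
$$

The lemma then follows on letting $k\to\infty$. From now on, we condition on the donors outside $S$. All bounds are uniform in their values.

**Step 2: A fixed approximating contrast.** Let $\theta_S$ and $c_S$ be the fit and contrast that omit $S$, and put $A=\kappa I+X_{-S}X_{-S}^\top$. Let $\mathsf M$ and $\mathsf E$ have columns $A^{-1/2}m_j^{\rm pre}$ and $A^{-1/2}\varepsilon_j^{\rm pre}$ for $j\in S$. Define

$$
\mathsf X=\mathsf M+\mathsf E,\quad \mathsf y=\big(c_S^\top(m_j+\varepsilon_j)\big)_{j\in S},\quad K=(I+\mathsf X^\top\mathsf X)^{-1},\quad e=K\mathsf y .
$$

Completing the square in (3) gives $\theta=\theta_S+A^{-1/2}\mathsf Xe$, and $e$ is the vector of fitted residuals on $S$. By (5), $e_j=\hat p_j/h_j$. By the Schur complement formula, $K_{jj}=1/h_j$.

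The matrix $\Lambda=A^{-1/2}\Gamma^{\rm pre}A^{-1/2}$ has norm at most $\omega$. Put $\mathsf t=1+{\rm tr}\,\Lambda$ and

$$
\mathsf D=\mathbb E\,\mathsf E^\top\mathsf E={\rm diag}(\sigma_j^2\,{\rm tr}\,\Lambda),\qquad H=I+\mathsf D+\mathsf M^\top\mathsf M .
$$

Then $H\succeq I$, $H\succeq\underline\sigma^2\mathsf tI$ and $\|\mathsf MH^{-1/2}\|\le1$. Gaussian moment calculations give

$$
\mathbb E\|\mathsf E^\top\mathsf MH^{-1/2}\|_F^2\le k^2\omega,\qquad \mathbb E\|\mathsf E^\top\mathsf E-\mathsf D\|_F^2\le2k^2\omega\mathsf t.\tag{12}
$$

It follows that $H^{-1/2}K^{-1}H^{-1/2}=I+o_p(1)$, and so

$$
1/h_j=\{1+o_p(1)\}(H^{-1})_{jj}=O_p(1/\mathsf t).\tag{13}
$$

Define the non-random vectors $e^\circ=H^{-1}\mathbb E\mathsf y$ and $\theta^\circ=\theta_S+A^{-1/2}\mathsf Me^\circ$. Let $c^\circ=(-\theta^\circ,\mathbf 1/T_1)$, $v^\circ=\|c^\circ\|_\Gamma$ and $\eta_j^\circ=c^{\circ\top}\varepsilon_j$. Since $\eta^\circ=\mathsf y-\mathbb E\mathsf y-\mathsf E^\top\mathsf Me^\circ$, the equation $K^{-1}e=\mathsf y$ becomes

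$$
H(e-e^\circ)=\eta^\circ-\mathsf E^\top\mathsf M(e-e^\circ)-(\mathsf M^\top\mathsf E+\mathsf E^\top\mathsf E-\mathsf D)e .
$$

Multiply by $H^{-1/2}$ and use (12). The second term on the right can be absorbed into the left side, which gives

$$
\|H^{1/2}(e-e^\circ)\|=O_p(v^\circ)+o_p(\|e\|).
$$

On $\mathcal B_S$, (13) gives $\|e\|=O_p(v/\mathsf t)$. Also, $\|\mathsf E\|=O_p(\sqrt{\mathsf t})$. Therefore, on $\mathcal B_S$,

$$
\|c-c^\circ\|_\Gamma\le\sqrt\omega\,\|\mathsf M(e-e^\circ)+\mathsf Ee\|=o_p(v+v^\circ).
$$

If $v^\circ=0$, this shows that $\mathcal B_S$ has vanishing probability. So assume $v^\circ>0$. On $\mathcal B_S$, we then have $v/v^\circ=1+o_p(1)$. By (7), we also have $\|c_j-c^\circ\|_\Gamma=o_p(v^\circ)$ for $j\in S$. Because $c_j-c^\circ$ is independent of $\varepsilon_j$, this implies $\eta_j-\eta_j^\circ=o_p(v^\circ)$.

The variables $\xi_j=\eta_j^\circ/(\sigma_jv^\circ)$, $j\in S$, are independent standard normals. On $\mathcal B_S$, we have $q_j=\hat p_j-\eta_j=O_p(v^\circ)$, and hence

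$$
g_j=\sigma_j\xi_j+o_p(1),\qquad q_j/v=q_j/v^\circ+o_p(1).\tag{14}
$$

**Step 3: The sum involving $r_j$.** The vectors $x_j$ and $\varepsilon_j^{\rm pre}$ have the same component orthogonal to $u_j$ in $\langle\cdot,\cdot\rangle_j$. Hence $r_jh_j=1+\|\varepsilon_j^{\rm pre}\|_j^2-\zeta_j^2$.

Moreover, $\|\varepsilon_j^{\rm pre}\|_j^2=\|\mathsf E_j\|^2-\mathsf E_j^\top P_j\mathsf E_j$, where $P_j=I-(I+\mathsf X_{-j}\mathsf X_{-j}^\top)^{-1}$. The matrix $P_j$ is positive semidefinite, is independent of $\mathsf E_j$, and has trace at most $k$. So $\mathbb E\,\mathsf E_j^\top P_j\mathsf E_j\le k\omega$.

By (12), $r_jh_j=1+\mathsf D_{jj}+o_p(\mathsf t)$. By (13),

$$
r_j=r_j^\circ+o_p(1),\qquad r_j^\circ=(1+\mathsf D_{jj})(H^{-1})_{jj}\in[0,1].
$$

The $r_j^\circ$ are non-random, so $k^{-1}\sum_{j\in S}(1-r_j^\circ)\sigma_j\xi_j$ has mean zero and variance at most $1/k$. With (14) and Chebyshev's inequality, this proves (11) for the second sum.

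**Step 4: The sum involving $\chi_j$.** For $j\in S$, write $\varepsilon_j=\varepsilon_j^\perp+\sigma_j\xi_j\Gamma c^\circ/v^\circ$. The vectors $\varepsilon_j^\perp$ are independent of $\xi$, and we condition on them too. The Schur complement formula gives

$$
q_j=\det\begin{pmatrix}\kappa I&X_{-j}^\top&y_{-j}\\-X_{-j}&I&0\\0&(m_j^{\rm pre})^\top&\bar m_j\end{pmatrix}\Big/\det\begin{pmatrix}\kappa I&X_{-j}^\top\\-X_{-j}&I\end{pmatrix}.
$$

Each of these matrices is a constant matrix plus a matrix that is linear in $\xi_{-j}$ and has rank at most two. One rank comes from the first block row and one from the block $-X_{-j}$. Expanding in minors of the varying part shows that both determinants have degree at most two in $\xi_{-j}$. The denominator is positive. Lemma 2 therefore applies to $\mathbf 1\{q_j/v^\circ>x\}$ for every real $x$.

Let $F_j=\chi_j(q_j/v^\circ,\sigma_j\xi_j)$. Since $q_j$ does not depend on $\xi_j$, we have $\Pi_jF_j=F_j$. The $\Pi_i$ are commuting orthogonal projections, so $\mathbb EF_iF_j=\mathbb E(\Pi_jF_i)(\Pi_iF_j)$. Consequently,

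$$
\mathbb E\Big(\sum_{j\in S}F_j\Big)^2\le\sum_{j\in S}\Big\{\mathbb EF_j^2+\sum_{i\ne j}\mathbb E(\Pi_iF_j)^2\Big\}.\tag{15}
$$

The derivative of $x\mapsto(|x|-a)_+$ has total variation two. Hence $x\mapsto\chi_j(x,g)$ has total variation at most $2\mathbb E|g-\sigma_jG|\le2(|g|+1)$.

For fixed $\xi_j$, the function $F_j$ is thus a constant plus a signed mixture of the indicators $\mathbf 1\{q_j/v^\circ>x\}$, with total mass at most $2(|\xi_j|+1)$. Minkowski's inequality for the seminorm $\mathcal I^{1/2}$ and Lemma 2 give

$$
\sum_{i\ne j}\mathbb E(\Pi_iF_j)^2\le4\sqrt k\;\mathbb E(|\xi_j|+1)^2\le16\sqrt k .
$$

Since $\mathbb EF_j^2\le4$, (15) yields $\mathbb E(k^{-1}\sum_{j\in S}F_j)^2\le20/\sqrt k$. Finally, $\chi_j$ is Lipschitz, so (14) gives $U_j=F_j+o_p(1)$ on $\mathcal B_S$. Chebyshev's inequality at level $\epsilon/2$ proves (11). ∎
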